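# On the optimal mean attraction radius in stochastic stabilization via non-smooth control Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system under bounded noise can be practically stabilized in two senses: almost surely, if the noise amplitude is small, and on average, if a moment of the noise is small. This work determines how the two requirements are related in the worst case. Consider a Lipschitz system in $\mathbb R^n$ that can be brought from the ball of radius $s$ into the ball of radius $s/2$ and kept there, in uniform time and with overshoot $O(s)$, against all additive disturbances of amplitude $z(s)$. Here $z(s)/s\le1$ is non-decreasing. We construct a local control Lyapunov function whose inf-convolution policy has mean attraction radius $O(s)$ whenever $\mathbb E\|Z_t\|^m\le z(s)^m(z(s)/s)^n$ for some $m\ge1$. This requires a sufficiently fast and accurate controller, and a noise amplitude below a fixed constant. For every $n\ge2$ and every such $z$, we construct a system on which no policy does better, up to a constant factor in the radius. Thus, in this class, an almost sure radius of order $\bar Z^{1/p}$ in the amplitude $\bar Z$ guarantees a mean radius of order $\bar\mu^{1/(p+n(p-1))}$ in the mean magnitude $\bar\mu$, and the exponent is optimal.

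## I. Introduction

Sample-and-hold stabilization by inf-convolution of a non-smooth control Lyapunov function goes back to Clarke, Ledyaev, Sontag and Subbotin [2]. Lipschitz control Lyapunov functions were constructed in [3], [4], and inexact optimization was treated in [5]. Osinenko, Yaremenko and Malaniya [1] extended the method to bounded random noise. They bound an almost sure attraction radius in terms of the noise amplitude, and a mean attraction radius in terms of moments of the noise. Nothing is assumed about the dependence of the noise in time.

The mean estimate is meant to exploit noise that is rarely large. It contains terms proportional to $\lambda$ and $\bar\mu/\lambda$, where $\lambda$ is the inf-convolution parameter, and it passes through several convex and concave envelopes. No lower bound accompanies it. Corollaries 2 and 3 of [1] state that a small amplitude suffices for one kind of stability and a small second moment for the other, without relating the two thresholds. This raises a question. If a system tolerates a known amplitude, what moment does it tolerate under the best control Lyapunov function and the best policy?

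Qualitative answers come from input-to-state stability, which implies fading-memory, integral and power estimates [6]–[8]. The gains in those estimates are not tied to the amplitude gain. Grüne [9] constructs Lyapunov functions that preserve the gain, for estimates in weighted supremum norms. Moment criteria for random and Itô equations [10], [11] start from a given dissipation inequality. The tolerable amplitude has also been studied as the intensity of an attractor [12], recently under sampling [13]. We know of no sharp conversion from amplitude to moments in this literature.

**Contribution.** Under the assumptions listed in the abstract, the conversion factor is $\omega(s)=(z(s)/s)^n$. Theorem 1 shows that the policy of [1], applied to a suitable non-smooth function, tolerates an $m$-th moment $z(s)^m\omega(s)$ at a mean radius of order $s$. One function serves all $s$ and $m$. Theorem 2 gives a matching lower bound for all policies when $n\ge2$. In its example, noise that is appreciable only a fraction $\omega(s)$ of the time is as harmful as permanent noise of the same amplitude. The two theorems also determine the best decay rate that a Lipschitz control Lyapunov function can be guaranteed to have.

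**Table of notation**

| Symbol | Meaning |
|---|---|
| $\mathcal B_r$ | closed ball of radius $r$ about the origin |
| $a^+$ | $\max(a,0)$ |
| $\mathcal D_vL(x)$ | lower Dini derivative of $L$ at $x$ along $v$ |
| $\mathrm{Lip}_L(r)$ | Lipschitz constant of $L$ on $\mathcal B_r$ |
| $z(s)$ | tolerated amplitude at scale $s$ |
| $\omega(s)$ | $(z(s)/s)^n$ |

**Structure of the paper.** Section II gives the definitions. Sections III and IV state the upper and lower bounds, and Section V specializes them. The proofs are in the appendix.

## II. Preliminaries

We consider the system

$$
dX_t=f(X_t,U_t)\,dt+\sigma(X_t,U_t)Z_t\,dt,\qquad X_0=x_0\in\mathbb R^n, \tag{1}
$$

with controls in a set $\mathbb U$ and a measurable noise process satisfying $\|Z_t\|\le\bar Z$. In sample-and-hold mode with period $\delta$, one has $U_t=\mu(X_{i\delta})$ on $[i\delta,(i+1)\delta)$. The resulting states are assumed to be random variables.

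**Definition 1** (see [1]). The origin is *semi-asymptotically stable in probability in $R$ until $r$* if $\limsup_{t\to\infty}\|X_t\|\le r$ almost surely for all $x_0\in\mathcal B_R$. It is *semi-asymptotically stable on average in $R$ until $r$* if $\limsup_{t\to\infty}\mathbb E\|X_t\|\le r$ for all such $x_0$.

**Definition 2.** A continuous positive definite function $L$ is a *control Lyapunov function on $\mathcal B_R$* with increasing decay rate $\alpha_3$ if

$$
\inf_{v\in\overline{\mathrm{co}}f(x,\mathbb U)}\mathcal D_vL(x)\le-\alpha_3(\|x\|),\qquad 0<\|x\|\le R.
$$

Call a continuous function $z$ on $(0,1]$ *admissible* if $z(s)/s$ is non-decreasing with values in $(0,1]$. Put $z(0)=0$. Then $z$ is strictly increasing, $\omega$ is non-decreasing, and

$$
z(ts)\le t\,z(s),\qquad 0\le t\le1. \tag{2}
$$

Robustness in amplitude is measured on the deterministic system

$$
\dot x=f(x,u)+w. \tag{3}
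$$

A *strategy* assigns to each $x_0$ and each measurable $w$ a control for which (3) has a solution. The control on $[0,t]$ may depend only on $x_0$ and $w|_{[0,t]}$. Sampled feedback and feedback with memory are special cases.

**Definition 3.** An admissible $z$ is a *tolerance with overshoot $K\ge1$* if, for each $s\in(0,1]$, there are a strategy and a time $T$ such that $x_0\in\mathcal B_s$ and $\|w\|_\infty\le z(s)$ imply

$$
\|x(t)\|\le Ks\quad(t\ge0),\qquad \|x(t)\|\le s/2\quad(t\ge T).
$$

**Remark 1.** The strategy may depend on $s$, and no bound on $T$ is imposed. The property holds, for instance, if some feedback gives an estimate $\|x(t)\|\le\max(\beta(\|x_0\|,t),\gamma(\|w\|_\infty))$ with $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$, $\beta(s,0)\le Ks$ and $\gamma(z(s))\le s/2$.

As in [1], [2], let

$$
L_\lambda(x)=\min_y\Big(L(y)+\frac{\|y-x\|^2}{2\lambda^2}\Big),
$$

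and let ${}^\lambda x$ be a minimizer. An *inf-convolution policy* with accuracy $\eta$ satisfies

$$
\langle\zeta,f({}^\lambda x,\mu(x))\rangle\le\inf_{u\in\mathbb U}\langle\zeta,f({}^\lambda x,u)\rangle+\eta,\qquad \zeta=\frac{x-{}^\lambda x}{\lambda^2}. \tag{4}
$$

## III. Main theorem

**Theorem 1.** Assume the following.

> **(A1)** The maps $f,\sigma$ are Lipschitz in $x$, uniformly in $u$, with $\|f\|\le\bar f$ and $\|\sigma\|_{\rm op}\le1$.
>
> **(A2)** The function $z$ is a tolerance with overshoot $K$.

Then there are a 1-Lipschitz function $L:\mathbb R^n\to[0,\infty)$ and constants $c,R\in(0,1)$ and $C>0$ with the properties below. The constants depend only on $n,K,\bar f$ and $\mathrm{Lip}_f$.

> **(C1)** On $\mathcal B_R$, one has $z(c\|x\|)\le L(x)\le z(\|x\|)$, and $L$ is a control Lyapunov function with $\alpha_3(r)=z(cr)\,\omega(cr)$.

Let, in addition, $s\in(0,R]$ and assume:

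> **(A3)** The policy (4) is applied in sample-and-hold mode, and $\eta+\lambda^2+\delta/\lambda^2\le c\,z(s)\omega(s)$.
>
> **(A4)** $\bar Z\le z(R)$.

Then:

> **(C2)** If $\bar Z\le z(s)$, the origin is semi-asymptotically stable in probability in $R$ until $Cs$.
>
> **(C3)** If, for some $m\ge1$,
> $$\mathbb E\|Z_t\|^m\le z(s)^m\,\omega(s)\quad\text{for all }t\ge0, \tag{5}$$
> then $\limsup_{t\to\infty}(\mathbb E\|X_t\|^m)^{1/m}\le Cs$ for all $x_0\in\mathcal B_R$. In particular, the origin is semi-asymptotically stable on average in $R$ until $Cs$.

**Remark 2.** Assumption (A4) only confines the state, and it does not involve $s$. The noise in (C3) need not be stationary, centered or mixing. Claim (C2) shows that the same policy retains the assumed amplitude tolerance, up to a constant in the radius.

**Remark 3.** It matters that (A2) concerns disturbances in all directions. Consider

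$$
\dot x_1=-b(x_1)+(x_2-x_1)^+,\qquad \dot x_2=-x_2+Z,
$$

where $b$ is odd, Lipschitz and strictly increasing, with $b(s)\le s/8$ for $s>0$. The quantity $\max(|x_1|,|x_2|)$ decreases whenever it exceeds $\bar Z$. Hence the amplitude $s/4$ is tolerated in this single channel.

Now start from $(s,0)$ and apply pulses of height $8s$, length $2$ and period $P=s/(4b(s))$. Let the first pulse start uniformly in $[0,P]$. In the second half of a pulse $x_2\ge5s$, so every pulse ends with $x_1\ge s$. Before the next pulse ends, $x_1$ falls at most $2Pb(s)=s/2$ below $s$. Thus $x_1\ge s/2$ forever, while $\mathbb E|Z_t|\le64b(s)$. Since $b$ can be arbitrarily flat, tolerance in one channel gives no quantitative moment bound.

## IV. Lower bound

**Theorem 2.** Let $n\ge2$ and let $z$ be admissible. There is a control-affine system (1), with $\sigma=I$ and $\mathbb U=\mathcal B_1$, that satisfies (A1) and (A2) with $K=2$ and has the following properties for every $s\in(0,1]$. The constants $\bar f$, $\mathrm{Lip}_f$ and $c'>0$ depend only on $n$.

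> **(C4)** There are $x_0\in\mathcal B_s$ and a noise process with $\|Z_t\|\le z(s)$ and $\mathbb EZ_t=0$, satisfying (5) for all $m\ge1$, such that $\|X_t\|\ge c's$ for all $t\ge0$ and all controls.
>
> **(C5)** Every Lipschitz control Lyapunov function on $\mathcal B_s$ satisfies
> $$\alpha_3(c's)\le\mathrm{Lip}_L(s)\,z(s)\,\omega(s).$$

The mechanism is as follows, with constants omitted. At distance $s$ from the origin, a closed tube of width $z(s)$ is folded so that it fills a ball of radius $s$. The control has no effect in the core of the tube. The drift runs along the tube at speed $z(s)$, so one lap takes time $1/\omega(s)$.

The drift also locks the state into a spiral groove that moves outward by one turn per lap. Disturbances of small amplitude cannot break this lock, and the groove eventually delivers the state to the controller. A single slightly stronger pulse per lap pushes the state back by one turn, so it never leaves the core.

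**Remark 4.** The noise in (C4) is chosen without knowledge of the control. The bound therefore covers policies with memory, randomization, continuous measurement, or access to the future noise.

## V. Two special cases

**Corollary 1** (power laws). Let $z(s)=z_0s^p$ with $p\ge1$ and $0<z_0\le1$. Consider noise satisfying (A4) and $(\mathbb E\|Z_t\|^m)^{1/m}\le\bar\mu$, where $\bar\mu$ is sufficiently small. For every system satisfying (A1) and (A2), an inf-convolution policy attains a mean radius of order

$$
\bar\mu^{1/q},\qquad q=p+\frac{n(p-1)}{m}.
$$

For $n\ge2$ and the system of Theorem 2, no policy guarantees a smaller order.

For $p=1$ there is no loss in any dimension. For $p=2$ and $n=3$, an almost sure radius $\bar Z^{1/2}$ corresponds to a worst-case mean radius $\bar\mu^{1/5}$ under a first-moment bound. Under a root-mean-square bound it corresponds to $\bar\mu^{2/7}$.

The next corollary covers truncated Gaussian noise, which is used in [1].

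**Corollary 2** (sub-Gaussian noise). Put $h(s)=1+\log(1/\omega(s))$. Under (A1)–(A4), the mean radius is at most $Cs$ if

$$
(\mathbb E\|Z_t\|^m)^{1/m}\le\frac{z(s)}{e\sqrt{h(s)}}\sqrt m\qquad(t\ge0,\ m\ge1).
$$

For the system of Theorem 2, some initial state in $\mathcal B_s$ and some noise of this class give $\|X_t\|\ge c's/e^2$ under every control.

## VI. Conclusion

For Lipschitz systems satisfying (A2) in dimension $n\ge2$, the worst-case mean attraction radius has been determined up to a constant factor. The inf-convolution policy attains it when the control Lyapunov function is chosen suitably. The lower bound uses a merely Lipschitz drift and noise with long memory. The optimal radius for smooth drifts, or for independent noise, is not determined here.

## Appendix

Throughout, $V=\bar f+1$. It bounds the speed of every trajectory considered in Sections A–D.

### A. Chains of robust sets

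The sets below play the role of the stable bridges of Krasovskii and Subbotin [14]. Reachable sets of perturbed systems are used similarly in [9], [12]. The new point is that few such sets are needed, however large $T$ is.

Say that a compact set $A$ has *margin* $z_*$ if, for every $x\notin A$ and every nearest point $x^\circ\in A$,

$$
\inf_u\langle\nu,f(x^\circ,u)\rangle\le-z_*,\qquad \nu=\frac{x-x^\circ}{\|x-x^\circ\|}.
$$

**Lemma 1.** Assume (A1) and (A2). For $s\in(0,1]$ and $\varepsilon>0$, there are nonempty compact sets $A_0\subset\dots\subset A_N$ of margin $z(s)$ such that

$$
A_0\subset\mathcal B_{s/2},\qquad \mathcal B_s\subset A_N\subset\mathcal B_{Ks},\qquad A_j\subset A_{j-1}+\mathcal B_\varepsilon,
$$

and $1\le N\le1+(1+4Ks/\varepsilon)^n$.

*Proof.* Fix the strategy and the time $T$ for $s$. Let $S_t$ be the closure of the set of all states $x(t')$ with $t'\ge t$, $x_0\in\mathcal B_s$ and $\|w\|_\infty\le z(s)$. These sets decrease in $t$, and

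$$
\mathcal B_s\subset S_0\subset\mathcal B_{Ks},\qquad S_T\subset\mathcal B_{s/2},\qquad S_t\subset S_{t+\tau}+\mathcal B_{V\tau}.
$$

Suppose the margin condition fails for $S_t$ at a point $x$. Then $\inf_u\langle\nu,f(x^\circ,u)\rangle+z(s)=2\gamma>0$. For small $\tau$, take a trajectory and a time $t'\ge t$ with $\|x(t')-x^\circ\|\le\tau^2$. Replace its disturbance after $t'$ by $z(s)\nu$. By causality, $x(t')$ is unchanged.

Whatever the strategy does next, the point $x'=x(t'+\tau)\in S_t$ satisfies

$$
\|x'-x^\circ\|\le(V+1)\tau,\qquad \langle\nu,x'-x^\circ\rangle\ge\gamma\tau-\tau^2.
$$

With $d=\|x-x^\circ\|$, this gives $\|x-x'\|^2\le d^2-2d\gamma\tau+O(\tau^2)<d^2$. This contradicts the choice of $x^\circ$. Hence every $S_t$ has margin $z(s)$.

Take a grid in $[0,T]$ with step at most $\varepsilon/(2V)$, and put $A_0=S_T$. Given $A_{j-1}$, move backward along the grid to the first set containing a point $p_j$ at distance more than $\varepsilon/2$ from $A_{j-1}$. Call this set $A_j$. If there is none, put $A_j=S_0$ and stop. In either case $A_j\subset A_{j-1}+\mathcal B_\varepsilon$.

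The points $p_j$ lie in $\mathcal B_{Ks}$ and are $\varepsilon/2$-separated. Comparing volumes bounds their number by $(1+4Ks/\varepsilon)^n$. ∎

### B. The control Lyapunov function

Fix an integer $l$ with $2^l\ge2K$, and set

$$
\kappa=\frac1{12\max(1,\mathrm{Lip}_f)},\quad s_k=2^{-k},\quad z_k=z(s_k),\quad \varepsilon_k=\kappa z_k,\quad b_k=\varepsilon_{k+l}\qquad(k\ge0).
$$

By (2), $b_{k+1}\le b_k/2$. Lemma 1 with $(s,\varepsilon)=(s_k,\varepsilon_k)$ gives sets $A_{k,j}$ for $0\le j\le N_k$. There is $c_1\in(0,1]$, depending only on $n,K,\kappa$, such that

$$
\frac1{4N_k}\ge c_1\omega(s_k). \tag{6}
$$

Let $\psi_k$ be the convex $C^1$ function with $\psi_k(0)=0$ whose derivative

- equals $h_k=b_k/(8N_k\varepsilon_k)$ on $[0,\varepsilon_k]$,
- increases linearly to $1$ on $[\varepsilon_k,2\varepsilon_k]$,
- equals $1$ afterwards.

In particular, $\psi_k(d)\ge d-2\varepsilon_k$. Define

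$$
L_{k,j}(x)=\frac{b_k}2+\frac{jb_k}{4N_k}+\psi_k\big(\operatorname{dist}(x,A_{k,j})\big),\qquad L=\inf_{k,j}L_{k,j}.
$$

Then $L$ is non-negative and 1-Lipschitz. Put $c_0=\kappa4^{-l}/2$.

**Lemma 2.** One has $L(x)\ge z(c_0\min(\|x\|,1))$ on $\mathbb R^n$, and $L(x)\le\kappa z(\|x\|)$ on $\mathcal B_1$.

*Proof.* If $\|x\|\le2Ks_k$, then (2) gives $L_{k,j}(x)\ge b_k/2\ge z(c_0\min(\|x\|,1))$. Otherwise $\operatorname{dist}(x,A_{k,j})\ge\|x\|/2$ and $2\varepsilon_k\le\|x\|/12$, so

$$
\|x\|>2Ks_k\implies L_{k,j}(x)\ge\|x\|/4. \tag{7}
$$

Since $z(r)\le r$, the lower bound follows. Taking $j=N_k$ gives

$$
L\le\tfrac34b_k\quad\text{on }\mathcal B_{s_k}. \tag{8}
$$

This yields $L(0)=0$. Applied with $s_{k+1}<\|x\|\le s_k$, it yields the upper bound. ∎

**Lemma 3.** Let $0<\|x\|\le s_l$. There is a function $\varphi\ge L$ with $\varphi(x)=L(x)$ that is differentiable at $x$. Its gradient $\zeta$ satisfies

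$$
\inf_u\langle\zeta,f(x,u)\rangle+\|\zeta\|W\le(W-L(x))^+-c_1\omega(s)L(x) \tag{9}
$$

for all $W\ge0$ and all $s$ with $z(s)\le L(x)$.

*Proof.* By Lemma 2, $L(x)<\|x\|/4$. By (7), only finitely many pairs compete in the infimum. It is therefore attained at some $(k,j)$ with $\|x\|\le2Ks_k$.

By (8), $L(x)\le\frac34b_l<\frac12b_{l-1}$, which forces $k\ge l$. Thus $\|x\|\le s_{k-l}$, and (8) gives

$$
L(x)\le\tfrac34\varepsilon_k\le z_k/4. \tag{10}
$$

Consequently $d=\operatorname{dist}(x,A_{k,j})\le3\varepsilon_k$.

We claim that $d>0$. If $d=0$ and $j\ge1$, then $\operatorname{dist}(x,A_{k,j-1})\le\varepsilon_k$, so

$$
L_{k,j-1}(x)\le L_{k,j}(x)-\frac{b_k}{4N_k}+\frac{b_k}{8N_k}.
$$

If $d=0$ and $j=0$, then $x\in\mathcal B_{s_{k+1}}$ and $L(x)\le\frac34b_{k+1}<b_k/2$. Both cases contradict minimality.

Let $x^\circ\in A_{k,j}$ be nearest to $x$. Obtain $\varphi$ from $L_{k,j}$ by replacing the distance to $A_{k,j}$ with the distance to $x^\circ$. Then $\zeta=\psi_k'(d)\nu$, and $h_k\le\|\zeta\|\le1$. The margin property gives

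$$
\inf_u\langle\nu,f(x,u)\rangle\le-z_k+3\,\mathrm{Lip}_f\,\varepsilon_k\le-z_k/2.
$$

By (10), the left side of (9) is at most

$$
\|\zeta\|(W-z_k/4)-\|\zeta\|z_k/4\le(W-L(x))^+-\|\zeta\|z_k/4.
$$

By convexity of $\psi_k$ and the definition of $h_k$,

$$
L(x)\le\tfrac34b_k+d\,\psi_k'(d)\le(6N_k+3)\varepsilon_k\|\zeta\|\le N_kz_k\|\zeta\|.
$$

Together with (6), this gives $\|\zeta\|z_k/4\ge c_1\omega(s_k)L(x)$. Finally, $z(s)\le L(x)\le z_k$ implies $\omega(s_k)\ge\omega(s)$. ∎

### C. Sample-to-sample decay

Set $R=c_0s_l/6$, $\vartheta=c_1\omega(s)/4$, and

$$
v_i=L_\lambda(X_{i\delta}),\qquad W_i=\frac1\delta\int_{i\delta}^{(i+1)\delta}\|Z_t\|\,dt.
$$

Choose $c\le c_0c_1$ so small that (A3) implies

$$
\lambda^2\le z(s),\qquad V\delta\le z(s),\qquad \eta+\mathrm{Lip}_f(\lambda^2+V\delta)+\frac{V^2\delta}{2\lambda^2}\le\vartheta z(s). \tag{11}
$$

**Lemma 4.** Under (A1)–(A4), for $x_0\in\mathcal B_R$ and all $i$,

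$$
v_{i+1}\le v_i+z(s), \tag{12}
$$

$$
v_i\ge2z(s)\implies v_{i+1}\le(1-\delta\vartheta)v_i+\delta(W_i-v_i/2)^+, \tag{13}
$$

$$
\|X_t\|\le\frac s{c_0}\Big(2+\frac{v_i}{z(s)}\Big),\qquad i\delta\le t\le(i+1)\delta. \tag{14}
$$

*Proof.* Since $L_\lambda$ is 1-Lipschitz, (12) follows from (11).

Write $x=X_{i\delta}$, $y={}^\lambda x$ and $\zeta=(x-y)/\lambda^2$. Minimality of $y$ gives

$$
L(y')\ge L(y)+\langle\zeta,y'-y\rangle-\frac{\|y'-y\|^2}{2\lambda^2}\qquad\text{for all }y'.
$$

Hence $\|\zeta\|\le1$, and $\zeta$ is the gradient of any function that touches $L$ from above at $y$ and is differentiable there. In particular, $\|x-y\|\le\lambda^2$ and

$$
v_i-\lambda^2/2\le L(y)\le v_i\le L(x)\le v_i+\lambda^2.
$$

Suppose $2z(s)\le v_i\le3z(R)$. Then $z(s)\le v_i/2\le L(y)<z(c_0s_l)$. By Lemma 2, $0<\|y\|<s_l$, so (9) holds at $y$ with this $\zeta$.

Put $\Delta=X_{(i+1)\delta}-x$. As in [2], [5], use $y$ as a competitor in the definition of $v_{i+1}$. Together with (4), (11) and (9), this gives

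$$
\begin{aligned}
v_{i+1}-v_i&\le\langle\zeta,\Delta\rangle+\frac{\|\Delta\|^2}{2\lambda^2}\\
&\le\delta\Big(\inf_u\langle\zeta,f(y,u)\rangle+\|\zeta\|W_i+\vartheta z(s)\Big)\\
&\le\delta\big((W_i-v_i/2)^+-2\vartheta v_i+\vartheta z(s)\big).
\end{aligned}
$$

This proves (13) as long as $v_i\le3z(R)$.

That bound holds by induction. Initially $v_0\le z(R)$. If $v_i<2z(R)$, use (12). If $2z(R)\le v_i\le3z(R)$, then (A4) and (13) give $v_{i+1}\le v_i$.

Finally, $L(X_t)\le v_i+2z(s)\le5z(R)<z(c_0s_l)$. By Lemma 2, $\|X_t\|<s_l$ and $z(c_0\|X_t\|)\le v_i+2z(s)$. Now (2) gives (14). ∎

### D. Proof of Theorem 1

**(C1)** The bounds on $L$ follow from Lemma 2. In Lemma 3, $\mathcal D_vL(x)\le\langle\zeta,v\rangle$ for every $v$. Apply (9) with $W=0$ and $s=c_0\|x\|$, and absorb $c_1$ into the argument by (2).

**(C2)** If $\bar Z\le z(s)$, the last term of (13) vanishes. Together with (12), this gives $v_i\le\max((1-\delta\vartheta)^iv_0,3z(s))$. By (14), $\|X_t\|\le5s/c_0$ after a finite time.

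**(C3)** Put $y_i=(v_i-3z(s))^+$. If $v_i<2z(s)$, then $y_{i+1}=0$ by (12). Otherwise (13) applies. In both cases,

$$
y_{i+1}\le(1-\delta\vartheta)y_i+\delta(W_i-y_i/2)^+.
$$

If the last term is nonzero, then $y_i<2W_i$ and the right side is at most $3W_i$. The mean value theorem therefore gives

$$
y_{i+1}^m\le(1-\delta\vartheta)y_i^m+\delta\,m3^{m-1}W_i^m.
$$

By Jensen's inequality and (5), $\mathbb EW_i^m\le z(s)^m\omega(s)$. Hence

$$
\limsup_{i\to\infty}\mathbb Ey_i^m\le\frac4{c_1}\,m3^{m-1}z(s)^m\le\Big(\frac{18\,z(s)}{c_1}\Big)^m.
$$

By (14), the claim holds with $C=(5+18/c_1)/c_0$. ∎

### E. The folded tube

From here on, $n\ge2$ and all constants depend only on $n$.

**Lemma 5.** There is $C_0\ge1$ such that, for every even $M\ge2$, there is a smooth simple closed unit-speed curve $\Gamma$ of length $P\ge100M^n$, with a smooth periodic orthonormal normal frame $E(\theta)$, satisfying the following. The map

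$$
\Psi(\theta,q)=\Gamma(\theta)+E(\theta)q,\qquad \theta\in\mathbb R/P\mathbb Z,\quad q\in\mathbb R^{n-1},\ \|q\|<100,
$$

is a diffeomorphism onto a subset of $\mathcal B_{C_0M}$. The distance from $\Psi(\theta,q)$ to the curve is $\|q\|$. The derivatives $D\Psi$, $D\Psi^{-1}$ and $D^2\Psi$ are bounded by $C_0$.

*Proof.* The grid $\{1,\dots,M\}^{n-1}$ has a Hamiltonian path. Hence $\{1,\dots,M\}^n$ contains a spanning $M\times M^{n-1}$ rectangular grid, which has a Hamiltonian cycle because $M$ is even.

Round each corner of this cycle by a fixed smooth planar arc within distance $1/4$ of the vertex. Edges with no common vertex are at least $1$ apart, and only finitely many local configurations occur. The rounded curve therefore has a tubular neighborhood of some radius $\rho_0\le1$ independent of $M$. Center the curve and dilate it by $200/\rho_0$.

A parallel normal frame has bounded first and second derivatives. After one lap, it is multiplied by a matrix $\exp H\in SO(n-1)$, where $H$ is skew and $\|H\|\le\pi$. Multiplying the frame by $\exp(-\theta H/P)$ makes it periodic. The curvature is at most $1/200$, so the tangential component of $\partial_\theta\Psi$ is at least $1/2$. The bounds follow. ∎

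For $n=2$, take $E$ to be the outward normal. Write $q=(y,\xi)\in\mathbb R\times\mathbb R^{n-2}$, and put $\beta=2\pi/P<1/60$. Consider the vector field

$$
\dot\theta=1,\qquad \dot y=\beta-\sin(y-\beta\theta),\qquad \dot\xi=-\xi. \tag{15}
$$

It is $P$-periodic in $\theta$. Lifting $\theta$ to $\mathbb R$, the phase $\phi=y-\beta\theta$ satisfies $\dot\phi=-\sin\phi$. This is Adler's phase-locking equation [15].

Multiply (15) by a fixed smooth cutoff that equals $1$ for $\|q\|\le60$ and $0$ for $\|q\|\ge90$. Push the result forward by $\Psi$ and extend it by zero. This gives a smooth field $F_M$ on $\mathbb R^n$ with $\|F_M\|,\|DF_M\|\le C_1$. Call $\{\|q\|\le20\}$ the *core*.

The next two lemmas contrast a disturbance that is small pointwise with one that is small on average. A related qualitative contrast separates chain recurrence from strong chain recurrence; see [16] for its link to Lipschitz Lyapunov functions.

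**Lemma 6.** Let $\dot x=F_M(x)+w$ with $\|w\|_\infty\le1/(4C_0)$, and let $\|q(0)\|\le31$. Then the trajectory reaches $y=31$ within time $100/\beta$, and $\|q\|<60$ until then.

*Proof.* While $\|q\|<60$, the equations (15) hold with errors of norm at most $1/4$. Thus $\dot\theta\ge3/4$, $\|\xi\|\le31$ and $|\dot\phi+\sin\phi|\le1/2$.

The phase cannot cross a level in $-\pi/2+2\pi\mathbb Z$ downward. Hence $\phi(t)\ge\phi(0)-2\pi$, and so $y(t)\ge-38+\frac34\beta t$. Until $y=31$, one has $\|q\|^2\le38^2+31^2<60^2$. ∎

**Lemma 7.** There is a measurable process $\hat Z$ with

$$
\|\hat Z_t\|\le4,\qquad \mathbb E\hat Z_t=0,\qquad \mathbb E\|\hat Z_t\|\le7\beta\qquad(t\ge0),
$$

such that the solution of $\dot x=F_M(x)+\hat Z_t$ from $\Gamma(0)$ stays in the core forever.

*Proof.* Let $\tau$ be uniform on $[0,P]$. Let $I_t$ be the indicator of $\bigcup_{i\ge0}[\tau+iP,\tau+iP+2\pi)$, and put $J_t=\int_0^tI_{t'}\,dt'$. Then $\mathbb EI_t\le\beta$ and $|J_t-\beta t|\le4\pi$. Moreover, $J_t\in2\pi\mathbb Z$ whenever $I_t=0$.

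Define a deterministic function $\phi_0$ by

$$
\dot\phi_0=\mathbb E\big[I_t-\sin(\phi_0-J_t)\big],\qquad \phi_0(0)=0.
$$

Then $|\dot\phi_0+\sin\phi_0|\le3\beta<1$, so $|\phi_0|<\pi/2$. Put

$$
w_t=\dot\phi_0-I_t+\sin(\phi_0-J_t).
$$

By construction, $\mathbb Ew_t=0$ and $|w_t|\le3\beta+3I_t$.

The path $\theta=t$, $y=\beta t+\phi_0-J_t$, $\xi=0$ solves (15) with $w_t$ added to the equation for $y$. It stays in the core because $|y|\le9\pi/2<20$. Take $\hat Z_t=w_tE_1(t)$, where $E_1=\partial_y\Psi$ is the first frame vector. This is a deterministic unit vector, so the three bounds follow. ∎

### F. Proof of Theorem 2

**The system.** For $k\ge2$, put $r_k=2^{-k}$ and $\ell_k=\kappa'z(4r_k)$, where $\kappa'=1/(200C_0)$. Let $D_k$ be the closed ball of radius $r_k/4$ about $r_ke_1$. These balls are disjoint.

Let $M_k$ be the largest even integer with $C_0M_k\ell_k\le r_k/8$. Since $\ell_k\le4\kappa'r_k$, we have $M_k\ge2$ and $M_k\ge r_k/(16C_0\ell_k)$. The corresponding value of $\beta$ therefore satisfies

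$$
\beta_k\le C_2\,\omega(4r_k). \tag{16}
$$

Place the tube for $M_k$ in $D_k$ by the map $\hat x\mapsto r_ke_1+\ell_k\hat x$. It lies within $r_k/8$ of the center. Let $\mathcal C$ be the union of all the cores and the origin. Define

$$
F(x)=\sum_{k\ge2}\ell_kF_{M_k}\Big(\frac{x-r_ke_1}{\ell_k}\Big),\qquad a(x)=\min(1,\operatorname{dist}(x,\mathcal C)),
$$

$$
f(x,u)=\Lambda\big(F(x)+(C_1+2)\,a(x)u\big),\qquad u\in\mathcal B_1,\qquad \Lambda=4C_0/\kappa'.
$$

The summands of $F$ have disjoint supports and a common Lipschitz constant. Hence (A1) holds.

**Verification of (A2).** Fix $s\in(0,1]$ and put $\ell=\kappa'z(s)\le s/200$. Use $\Lambda t$ as the time variable. This removes the factor $\Lambda$ and reduces the disturbance amplitude to $\ell/(4C_0)$.

Choose $i$ so that $\rho=\frac{11}{16}2^{-i}\in(s/4,s/2]$. The sphere of radius $\rho$ is at distance more than $s/44$ from every $D_k$. The balls with $k>i$ lie inside it. Those with $k\le i$ lie outside it and have $\ell_k\ge\ell$.

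Let $\mathcal F$ be the set $\{\|x\|\ge\rho-\ell\}$ with the open tubes $\{\|q\|<30\}$, $k\le i$, removed. On the $\ell$-neighborhood of $\mathcal F$, one has $a\ge\ell$. At points of this neighborhood in the support of the $k$-th summand, one also has $a\ge\ell_k$. Thus $\|F\|\le C_1a$ there, and the control can produce any velocity of norm at most $2\ell$.

This provides three maneuvers.

1. *Holding.* The feedback $u=-x/\rho$ keeps $\mathcal B_\rho$ invariant, since $F=0$ and $a\ge\ell$ on its boundary.
2. *Tracking.* Let $g$ be a path in $\mathcal F$ that starts at the current state and has speed at most $\ell$. Command the velocity $\dot g-(x-g)$. The error satisfies $\frac d{dt}(x-g)=-(x-g)+w$, so it stays below $\ell$.
3. *Waiting.* From $\|q\|\le31$ in a tube with $k\le i$, apply $u=0$. By Lemma 6, the state reaches $y=31$ in bounded time without leaving $D_k$. It is then in $\mathcal F$, and for $n=2$ it is outside the closed curve.

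We next describe the paths to track. A point of $D_k\cap\mathcal F$ can be joined to $\partial D_k$ within $D_k\cap\mathcal F$ if $n\ge3$, or if $n=2$ and it lies outside the curve. To see this, take a path avoiding the curve and push it out of the tube along normal rays. The lengths can be bounded uniformly in the starting point, because the relevant component is a compact connected manifold with boundary. From outside the interiors of the balls, move radially toward the sphere of radius $\rho-\ell$, going around each intervening ball along its boundary.

The strategy is as follows. If $x_0\in\mathcal B_\rho$, hold. Otherwise, if $x_0$ lies in a removed tube, first wait. If $n=2$ and $x_0\in\mathcal F$ lies inside a closed curve, first track a segment to the tube and then wait. After these preliminary steps, if any, track a path to the sphere of radius $\rho-\ell$ and then hold.

Only finitely many tubes are involved, so the total time is bounded uniformly in $x_0$ and $w$. Every $D_k$ that meets $\mathcal B_s$ lies in $\mathcal B_{5s/3}$. Hence the trajectory stays in $\mathcal B_{2s}$ and ends in $\mathcal B_\rho\subset\mathcal B_{s/2}$. This proves (A2) with $K=2$.

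**(C4)** Let $C_3\ge4$ be a large constant, and choose $k$ with $r_k\le s/C_3<2r_k$. Start at the image of $\Gamma(0)$ in the $k$-th tube. With $\hat Z$ from Lemma 7, put

$$
Z_t=\Lambda\ell_k\hat Z_{\Lambda t}.
$$

The rescaled path of Lemma 7 stays in the core, where $a=0$. It therefore solves (1) for every control, and by uniqueness it is the solution. Hence

$$
\frac{3s}{8C_3}\le\tfrac34r_k\le\|X_t\|\le\tfrac54r_k<s.
$$

By (2), $\ell_k\le4\kappa'z(s)/C_3$. By (16), $\beta_k\le C_2\omega(s)$. For sufficiently large $C_3$, it follows that

$$
\|Z_t\|\le4\Lambda\ell_k\le z(s),\qquad \mathbb E\|Z_t\|\le7\beta_k\Lambda\ell_k\le z(s)\omega(s).
$$

These two bounds imply (5) for all $m\ge1$, and $\mathbb EZ_t=0$ by Lemma 7. Take $c'=3/(8C_3)$.

**(C5)** Along the same path, the set $f(X_t,\mathbb U)$ is a single vector. Since $L$ is Lipschitz, for almost every $t$,

$$
\frac d{dt}L(X_t)\le-\alpha_3(c's)+\mathrm{Lip}_L(s)\|Z_t\|.
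$$

Integrate over $[0,T]$, take expectations and divide by $T$. Since $L$ is bounded on $\mathcal B_s$, letting $T\to\infty$ gives the claim. ∎

### G. Proofs of the corollaries

For Corollary 1, choose $s$ from

$$
\bar\mu=z(s)\omega(s)^{1/m}=z_0^{1+n/m}s^{\,p+n(p-1)/m},
$$

and apply (C3) and (C4).

For Corollary 2, take $m=h(s)$. Then $\mathbb E\|Z_t\|^m\le z(s)^me^{-h(s)}\le z(s)^m\omega(s)$, so (C3) applies. Conversely, take the noise of (C4) at the scale $s'=s/e^2$. Using $e^{-t}\le t^{-1/2}$, (2) and $h(s')\ge h(s)$, we obtain for every $m\ge1$

$$
(\mathbb E\|Z_t\|^m)^{1/m}\le z(s')\,e^{(1-h(s'))/m}\le e\,z(s')\sqrt{\frac m{h(s')}}\le\frac{z(s)}{e\sqrt{h(s)}}\sqrt m.\qquad∎
$$
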